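# HOW FAR THE ROBUST PROJECTION PURSUIT ESTIMATOR EXTENDS BEYOND ELLIPTIC FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Chen proved that their projection pursuit estimator of dispersion is consistent, weakly continuous and asymptotically affinely equivariant on elliptic density families. This paper determines how far these results extend to the family of nonsingular linear images of an arbitrary positive density in dimension $p\ge2$. Both the maximizing and the minimizing procedures are treated, with a weakly continuous scale as the projection index.

Convergence and weak continuity hold at almost every member of every such family. Weak continuity at all members holds if and only if the squared scale of the projections is a quadratic form. The same condition is necessary and sufficient for locally uniform convergence to any target whatever. For Huber's scale it is necessary even for pointwise convergence at all members.

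Consequently, a symmetric positive density gives consistency throughout its family, for every index, only if it is elliptic. The main step is a characterization of ellipsoids among symmetric star bodies.

## 1. Introduction

The robust projection pursuit (PP) estimator of Li and Chen [8] builds a dispersion matrix from a one-dimensional estimate of scale. Its consistency, weak continuity and affine equivariance were established on elliptic families. Later work treats limit laws, influence functions, functional data and depth-based indices (see [1], [3], [4] and [5]). To identify the limit, these papers assume ellipticity, a quadratic squared scale, or uniqueness of the optimal directions. We know of no converse, and of no proof that uniqueness is typical. This paper supplies both.

Let $X\sim F$ be a random vector in $R^p$, $p\ge2$, with location fixed at $0$. **Throughout, $F$ has a density that is positive almost everywhere.** Write $F^a$ for the law of $a^TX$, and $F_V$ for the law of $VX$, where $V$ is nonsingular. The laws $F_V$ form the AFFINE FAMILY of $F$.

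An INDEX is a finite nonnegative functional $S$ of laws on the line, such that multiplying a variable by $c$ multiplies $S$ by $|c|$. We require $S$ to be positive and weakly continuous at each law with an almost everywhere positive density. Huber's M-estimates of scale qualify [8, Theorem 2.2], and so does the median absolute deviation.

A PP-BASIS of a function $f$ is an orthonormal basis $a_1,\dots,a_p$ in which each $a_i$ maximizes $f$ over the unit vectors orthogonal to $a_1,\dots,a_{i-1}$. In the minimizing procedure each $a_i$ minimizes instead. For a law $G$, every PP-basis of $a\mapsto S(G^a)^2$ gives a VERSION

$$\Sigma(G)=\sum_{i=1}^p S(G^{a_i})^2\,a_ia_i^T .$$

As in [8], we suppose that the extrema are attained. Let $\hat\Sigma_n$ be the version given by a measurable choice of PP-basis for the empirical law. We call it CONSISTENT at $F_V$ if it converges in probability to some nonrandom matrix. No target is prescribed, which strengthens the negative results.

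Section 2 contains preliminaries. Section 3 proves consistency and weak continuity at $F_V$ for almost every $V$. Section 4 gives the geometric characterization. Section 5 uses it to show that the exceptional set for weak continuity is empty exactly when $S(F^a)^2$ is quadratic. It proves the same for consistency with Huber's and other regular indices, and derives a converse to Theorem 4.4 of [8]. Section 6 contains examples and comments.

Statements hold for either procedure unless one is named. In $\pm$ and $\mp$, the upper sign refers to the maximizing procedure.

## 2. Scale Profiles

A PROFILE is a continuous even function on $R^p$ that is homogeneous of degree two and positive away from $0$. Put

$$f(b)=S(F^b)^2,\qquad f_V(a)=f(V^Ta)=S(F_V^a)^2 .$$

**LEMMA 2.1.**

(1) The function $f$ is a profile. If $G_n\to F_V$ weakly, then $S(G_n^a)^2\to f_V(a)$ uniformly on the unit sphere. In particular, this holds almost surely for the empirical laws.

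(2) Assume that functions $f_n$ converge to a profile $f_0$ uniformly on the sphere. Then every limit point of PP-bases of the $f_n$ is a PP-basis of $f_0$, and the versions converge along the same subsequence.

*Proof.* If $a_n\to a\ne0$, then $G_n^{a_n}\to F_V^a$ weakly, and the limit has a positive density. This gives (1).

For (2), let $(a_{in})\to(a_i)$, and let $c$ be a unit vector orthogonal to $a_1,\dots,a_{i-1}$. Project $c$ onto the orthogonal complement of $a_{1n},\dots,a_{i-1,n}$ and normalize, obtaining $c_n\to c$. Now pass to the limit in $\pm(f_n(a_{in})-f_n(c_n))\ge0$. ∎

We call $\Sigma$ WEAKLY CONTINUOUS at $F_V$ if all versions of $\Sigma(G_n)$ tend to one fixed matrix whenever $G_n\to F_V$ weakly. By Lemma 2.1, this holds exactly when $\Sigma(F_V)$ has only one version, and it implies almost sure convergence of $\hat\Sigma_n$ (compare [8, Section 6]).

Let $\mu_V$ be the optimal value of $f_V$ at the first step, and let $E_V$ be the set of unit vectors attaining it. A small change of $V$ can single out any point of $E_V$.

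**LEMMA 2.2.** Assume that $a\in E_V$ and $0<\eta<1$. Put $A_\eta=I\mp\eta(I-aa^T)$. Then $f_{A_\eta V}(a)=\mu_V$, and for every unit vector $c$,

$$\pm\big(\mu_V-f_{A_\eta V}(c)\big)\ge\mu_V\,\eta\,\big(1-(a^Tc)^2\big).\tag{2.1}$$

*Proof.* We have $f_{A_\eta V}(c)=f_V(A_\eta c)$ and $A_\eta a=a$. Compare $f_V(A_\eta c)$ with $\mu_V|A_\eta c|^2$, and use

$$|A_\eta c|^2=(a^Tc)^2+(1\mp\eta)^2\big(1-(a^Tc)^2\big).\qquad∎$$

It is often easier to fix $f$ and vary the inner product. For symmetric matrices write $M[b]=b^TMb$ and $\langle W,M\rangle=\operatorname{tr}WM$. The substitution

$$b=V^Ta,\qquad M=(V^TV)^{-1}\tag{2.2}$$

gives $M[b]=|a|^2$. It carries the PP-bases of $f_V$ to the PP-bases of $f$ for the inner product $M$. Every $M$-orthonormal basis satisfies $\sum b_ib_i^T=M^{-1}$.

Put $\Gamma=\{b:f(b)=1\}$. The first step of the maximizing procedure minimizes $M[b]$ on $\Gamma$, and that of the minimizing procedure maximizes it.

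## 3. Consistency at Almost Every Member of an Affine Family

Uniqueness of the first direction for almost every $M$ follows from convexity. The later directions need more care, because the subspace being searched also moves with $M$.

**LEMMA 3.1.** For any profile $f$ and almost every $M\succ0$, the PP-basis of $f$ for the inner product $M$ is unique up to signs.

*Proof.* We use induction on the dimension, dimension one being trivial. Let $m(M)$ be the optimal value of $M[b]$ on $\Gamma$. It is concave for the maximizing procedure and convex for the minimizing one. Every optimal $b$ gives a supergradient, respectively subgradient, $bb^T$.

Thus, wherever $m$ is differentiable, the first direction $b$ is unique up to sign, and

$$\Pi(M)=I-\nabla m(M)/\operatorname{tr}\nabla m(M)$$

is the Euclidean projection onto $b^\perp$. The remaining $M$ form a null set.

Let $B$ be the set of points of differentiability at which the whole basis is not unique. It is a Borel set by Lemma 2.1(2). Suppose that its Lebesgue measure $|B|$ is positive.

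The gradient of a finite convex function is differentiable almost everywhere, relative to its domain [9, Theorem 13.51]. So almost all of that domain is covered by countably many measurable sets on which the gradient is Lipschitz. Hence there is a compact $C\subset B$, with $|C|>0$, on which $\Pi$ is Lipschitz. For small $D\succ0$ define

$$\phi_D(M)=M\pm\Pi(M)D\Pi(M),\qquad M\in C .$$

Fix $M\in C$, with first direction $b$. The form $\Pi D\Pi$ is nonnegative and vanishes at $b$, so $b$ remains the only first direction for $\phi_D(M)$. Also $\phi_D(M)b=Mb$, so the later steps take place in the same hyperplane $H=(Mb)^\perp$.

Since $\Pi$ is injective on $H$, the linear map $D\mapsto(\Pi D\Pi)|_H$ is onto the quadratic forms on $H$. The induction hypothesis for $f|_H$ therefore gives $\phi_D(M)\notin C$ for almost every small $D\succ0$.

By Fubini's theorem there are arbitrarily small $D$ for which $\phi_D(M)\notin C$ for almost every $M\in C$. Since $\phi_D$ is Lipschitz, $|\phi_D(C)\cap C|=0$ for these $D$.

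On the other hand, $\phi_D-\mathrm{id}$ has supremum norm and Lipschitz constant $O(\|D\|)$ on $C$. So $|\phi_D(C)|\ge(1-o(1))|C|$, while $C\cup\phi_D(C)$ lies in a neighborhood of $C$ of measure $|C|+o(1)$. This is a contradiction. ∎

**THEOREM 3.1.** For every index and Lebesgue-almost every $V$, the functional $\Sigma$ is weakly continuous at $F_V$. For these $V$, the estimate $\hat\Sigma_n$, its principal values and its principal directions (up to sign) converge almost surely.

*Proof.* The map $V\mapsto(V^TV)^{-1}$ is a submersion, so inverse images of null sets are null. Apply Lemmas 3.1 and 2.1. ∎

## 4. A Characterization of Quadratic Profiles

In this section $f$ is any profile. No smoothness or convexity is assumed. We show that the following completion property forces $f$ to be quadratic.

**(C)** Whenever $E_V$ spans $R^p$, each vector of $E_V$ belongs to an orthonormal basis contained in $E_V$.

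Write $M\ge f$ if $M[b]\ge f(b)$ for all $b$, and define $M\le f$ similarly. Let $\mathcal A$ be the closed convex set of symmetric matrices with $M\ge f$ for the maximizing procedure, and with $M\le f$ for the minimizing procedure. For $M\in\mathcal A$ define the contact set

$$T(M)=\{b\in\Gamma:M[b]=1\}.$$

Let $N(M)$ be the convex cone generated by the matrices $bb^T$, $b\in T(M)$, together with $0$. It is closed, since its generators form a compact subset of the hyperplane $\langle\cdot,M\rangle=1$.

The first part of the next lemma is John's optimality condition [7], in the geometric form used in [6].

**LEMMA 4.1.** Assume that $M\in\mathcal A$ and $M\succ0$.

(1) $W\in N(M)$ if and only if $\pm\langle W,M'-M\rangle\ge0$ for all $M'\in\mathcal A$.

(2) If (C) holds and $N(M)$ contains a positive definite matrix, then

$$M^{-1}\in N(M),\qquad \langle W,M\rangle M^{-1}-W\in N(M)\quad\text{for all }W\in N(M).\tag{4.1}$$

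*Proof.* (1) The inequality holds for each generator of $N(M)$. If $W\notin N(M)$, separation gives a symmetric $D$ with $\langle W,D\rangle<0$ and $D[b]\ge0$ on $T(M)$. After adding a small multiple of $I$, we may take $D[b]>0$ on $T(M)$. By compactness of $\Gamma$, the matrix $M'=M\pm tD$ lies in $\mathcal A$ for small $t>0$. It violates the inequality.

(2) The set $T(M)$ spans $R^p$. Choose $V$ as in (2.2), so that $\mu_V=1$ and $T(M)=V^TE_V$. By (C), each $b\in T(M)$ belongs to an $M$-orthonormal basis in $T(M)$. Hence $M^{-1}$ and $M^{-1}-bb^T$ lie in $N(M)$. Take nonnegative combinations. ∎

We start with the minimizing procedure, for which the proof also gives a quantitative bound. Let $K=\{f\le1\}$. Let $d$ be the least number such that $E\subset\operatorname{conv}K\subset dE$ for some centered ellipsoid $E$.

**THEOREM 4.1.** Consider the minimizing procedure.

(1) If (C) holds, then $f$ is a quadratic form.

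(2) If $d>1$, then some $f_V$ has two versions $\Sigma,\Sigma'$ such that, for some unit vector $a$,

$$\frac{a^T\Sigma a}{a^T\Sigma'a}\ge1+\frac{(d-1)^3}{p\,d^2}.$$

*Proof.* Fix $w\ne0$ and $t\ge0$. Let $M_t$ maximize $(\det M)\,M[w]^t$ over the compact set of positive semidefinite members of $\mathcal A$. Then $M_t\succ0$, and $M_0$ can be chosen independently of $w$. Differentiating the logarithm and using Lemma 4.1(1), we get

$$W_t=M_t^{-1}+t\,\frac{ww^T}{M_t[w]}\in N(M_t),\qquad \langle W_t,M'\rangle\le p+t\quad(M'\in\mathcal A).\tag{4.2}$$

In particular, $\langle M_0^{-1},M_t\rangle\le p$.

Let $\|\cdot\|_K$ be the norm with unit ball $\operatorname{conv}K$. Then $M_0[w]\le\|w\|_K^2=\max\{(u^Tw)^2:uu^T\le f\}$. Taking $M'=uu^T$ in (4.2) gives, for $t>0$,

$$\|w\|_K^2\le(1+p/t)\,M_t[w].\tag{4.3}$$

If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $M_0^{-1}M_t$, then

$$\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}=\langle M_0^{-1},M_t\rangle+\langle M_t^{-1},M_0\rangle-2p\le\langle M_t^{-1},M_0\rangle-p.\tag{4.4}$$

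(1) By (4.1), $M_t^{-1}\in N(M_t)$, so the right side of (4.4) is at most zero. Thus $M_t=M_0$. Letting $t\to\infty$ in (4.3) gives $\|w\|_K^2=M_0[w]$ for every $w$. Hence $\operatorname{conv}K$ is an ellipsoid. Its boundary points are all extreme, so they belong to $K$. Therefore $f(b)=M_0[b]$.

(2) By the definition of $d$, there is a $w\neq0$ with $\|w\|_K^2\ge d^2M_0[w]$. Take $t=p/(d-1)$. Then (4.3) gives $\max_i\lambda_i\ge d$.

Let $V$ correspond to $M_t$, so that $\mu_V=1$. Take any version $\Sigma$ for $f_V$, with basis $(a_i)$. Put $b_i=V^Ta_i$ and $Q=V^{-1}\Sigma V^{-T}$. Since $\Sigma\succeq I$, we have $Q\succeq M_t$.

Let $1+\delta$ be the maximum of $Q[b]$ on $T(M_t)$, attained at $b=V^Ta$. A version $\Sigma'$ whose basis starts with $a$ has $a^T\Sigma'a=1$, while $a^T\Sigma a=1+\delta$. Since $W_t\in N(M_t)$,

$$(1+\delta)(p+t)\ge\langle W_t,Q\rangle\ge\operatorname{tr}\Sigma+t=\sum_if(b_i)+t\ge\langle M_t^{-1},M_0\rangle+t .$$

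With (4.4), this yields $(d-1)^2/d\le\delta(p+t)=\delta pd/(d-1)$. ∎

This proof rests on the fact that the condition $M^{-1}\in N(M)$ singles out one circumscribed ellipsoid. The analogous statement fails for ellipsoids inscribed in a nonconvex body. For example, let

$$f(b)=\min_{1\le t\le2}\,(tb_1^2+b_2^2/t).$$

Every matrix $\operatorname{diag}(t,1/t)$, $1\le t\le2$, has an orthonormal pair of contact points, in the directions $(1,\pm t)$. The maximizing procedure therefore needs another argument. Step 3 below adapts Vlasov's fixed point argument for Chebyshev sets [11].

**THEOREM 4.2.** Consider the maximizing procedure. If (C) holds, then $f$ is a quadratic form.

*Proof.* Every $M\in\mathcal A$ satisfies $M\succeq cI$, where $c=\min_{|b|=1}f(b)>0$. Put

$$P=\{M\in\mathcal A:M^{-1}\in N(M)\}=\{M\in\mathcal A:\langle M^{-1},M'\rangle\ge p\text{ for all }M'\in\mathcal A\}.\tag{4.5}$$

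This set is closed. For $W\succ0$, the function $\langle W,\cdot\rangle$ attains its minimum on $\mathcal A$. By Lemma 4.1, its minimizers are exactly the $M$ with $W\in N(M)$, and they all lie in $P$.

*Step 1. The minimizer is unique.* Otherwise there is a segment of minimizers. Take distinct interior points $M,M'$ of the segment. Both contact sets equal the intersection of the contact sets of the endpoints, so $N(M)=N(M')$. This cone contains $M^{-1}$ and $M'^{-1}$. Hence

$$\langle M^{-1},M'\rangle=\langle M'^{-1},M\rangle=p .$$

The eigenvalues of $M^{-1}M'$ then satisfy $\sum(\lambda_i+1/\lambda_i)=2p$. This forces $M=M'$, a contradiction.

Denote the minimizer by $r(W)$. It is unique and locally bounded, hence continuous in $W\succ0$. The map $r$ is onto $P$, because $r(M^{-1})=M$ for $M\in P$.

*Step 2. The set $P$ is compact.* For $M,M'\in P$, (4.5) gives $\langle M^{-1},M'-M\rangle\ge0$. The gradient of $\log\det$ at $M$ is $M^{-1}$, and its Hessian is bounded on the convex set $\mathcal A$. Taylor's formula, applied at $M$ and at $M'$, gives

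$$|\log\det M-\log\det M'|\le \text{const}\cdot\|M-M'\|^2\qquad(M,M'\in P).\tag{4.6}$$

Let $\pi$ be the nearest point map onto $\mathcal A$ for the inner product $\langle\cdot,\cdot\rangle$. It is 1-Lipschitz, and $\pi(Y)=M$ exactly when $M-Y\in N(M)$. Therefore

$$\Omega=\{Y:\pi(Y)-Y\succ0\}=\{r(W)-W:W\succ0\}.$$

The first description shows that $\Omega$ is open. The second shows that it is connected and that $\pi(\Omega)=P$. By (4.6), $\log\det\pi(Y)$ has derivative zero on $\Omega$. Thus the determinant is constant on $P$. Together with $M\succeq cI$, this makes $P$ bounded.

*Step 3. Rays in $N(M)$ can be prolonged.* By Step 2 there is a $\delta>0$ such that $M^{-1}\succ\delta M'^{-1}$ for all $M,M'\in P$. We claim that

$$M\in P,\ \ W\in N(M),\ \ W\succeq M^{-1}\quad\Longrightarrow\quad(1+\delta)W-\delta M^{-1}\in N(M).\tag{4.7}$$

Consider the matrices $(1+\delta)W-\delta U$, with $U$ in the convex hull of $\{M'^{-1}:M'\in P\}$. They form a compact convex set of positive definite matrices. The continuous map

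$$Y\mapsto(1+\delta)W-\delta\,r(Y)^{-1}$$

sends this set into itself. By Brouwer's theorem it has a fixed point $Y$. Then

$$(1+\delta)W=Y+\delta\,r(Y)^{-1}\in N(r(Y)).$$

By Step 1, $r(Y)=r(W)=M$. Hence $(1+\delta)W-\delta M^{-1}=Y\in N(M)$, which proves (4.7).

*Step 4. Conclusion.* Fix $w\ne0$, and choose $M\in P$ that maximizes $M[w]$. Take $t>0$ so small that $W=M^{-1}-tww^T\succ0$ and $\kappa=\langle W,M\rangle=p-tM[w]>1$. For each $M'\in P$,

$$\langle W,M'\rangle\ge p-tM'[w]\ge\kappa .$$

Since $r(W)\in P$, the matrix $M$ minimizes $\langle W,\cdot\rangle$ on $\mathcal A$. So $W\in N(M)$, and (4.1) gives

$$\kappa M^{-1}-W=(\kappa-1)M^{-1}+tww^T\in N(M).$$

Thus $M^{-1}+sww^T\in N(M)$ for some $s>0$. By (4.7) we may replace $s$ by $(1+\delta)s$, and do so indefinitely. Dividing by $s$ and passing to the limit gives $ww^T\in N(M)$.

It follows that $w$ is a multiple of a contact point, so $M[w]=f(w)$. Hence, for every $M'\in P$,

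$$f(w)\le M'[w]\le M[w]=f(w).$$

Since $w$ was arbitrary, $f$ is the quadratic form of any $M'\in P$. ∎

## 5. Equivariance, Weak Continuity and Consistency at Every Member

The following observation links (C) to the estimator.

**LEMMA 5.1.** Assume that for each $V$ there is a matrix $L(V)$ such that every $a\in E_V$ begins some PP-basis of $f_V$ with version $L(V)$. Then $f$ is a quadratic form.

*Proof.* We have $L(V)a=\mu_Va$ for all $a\in E_V$. If $E_V$ spans $R^p$, then $L(V)=\mu_VI$, so every vector of each of these bases lies in $E_V$. Thus (C) holds. Apply Theorem 4.1 or 4.2. ∎

**THEOREM 5.1.** For any index and either procedure, the following are equivalent.

(1) $S(F^b)^2$ is a quadratic form in $b$.

(2) Versions can be chosen so that $\Sigma(F_V)=V\Sigma(F)V^T$ for all $V$.

(3) $\Sigma$ is weakly continuous at every $F_V$.

(4) A version of $\Sigma(F_V)$ can be chosen to depend continuously on $V$.

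(5) Under $F_V$, the estimate $\hat\Sigma_n$ converges in probability to some nonrandom $L(V)$, uniformly on compact sets of nonsingular $V$.

*Proof.* Suppose that $f(b)=Q[b]$. Every PP-basis of $f_V$ is then an eigenbasis of $VQV^T$, and this matrix is the only version. This gives (2) and (3), as in [8] and [1]. Let $f_n(b)=S(F_n^b)^2$, where $F_n$ is the empirical law of a sample from $F$. Almost surely, $f_n(V_n^Ta)\to f_V(a)$ uniformly on the sphere whenever $V_n\to V$. So Lemma 2.1 also gives (5).

Each of (2) and (3) clearly implies (4).

Assume (5). By Lemma 2.1, $L(V)$ is a version of $\Sigma(F_V)$. Let $V_j\to V$ and $\eta>0$. Choose $n$ so that, under $F_V$ and every $F_{V_j}$, the estimate is within $\eta$ of its limit with probability greater than $2/3$. Since $F$ has a density, the law of the sample is continuous in $V$ for total variation. Hence $\|L(V_j)-L(V)\|\le2\eta$ for large $j$, and (4) holds.

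Finally assume (4), with continuous choice $L$, and let $a\in E_V$. By Lemma 2.2, every PP-basis of $f_{A_\eta V}$ begins with $a$ or $-a$. Let $\eta\to0$. Lemma 2.1 gives a PP-basis of $f_V$ that begins with $a$ and has version $\lim L(A_\eta V)=L(V)$. Lemma 5.1 gives (1). ∎

To remove the uniformity in (5), we must exclude the possibility that sampling noise always resolves a tie in the same way. Put

$$\rho(t)=\min(t^2,1),\qquad\Psi(b)=E\rho(b^TX),\qquad c_k=\int\rho(t/k)\,d\Phi(t),$$

where $\Phi$ is the standard normal law. The map $k\mapsto c_k$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Huber's scale $S_k(F^a)$ is the root $s$ of $\Psi(a/(ks))=c_k$.

Call the pair $(S,F)$ REGULAR in either of the following cases.

(a) $S=(S_k+S_l)/2$ for some $k,l>0$. The choice $k=l$ gives Huber's scale.

(b) $\sup_{|a|=1}|S(F_n^a)-S(F^a)|=O_P(n^{-1/2})$, and $F$ has a positive $C^1$ density $g$ with $\int|x|^2|\nabla g|^2/g<\infty$.

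Both cases are preserved when $F$ is replaced by $F_V$.

**LEMMA 5.2.** Assume that $(S,F)$ is regular. Let $\hat a_n$ be the first direction found from a sample of $F_V$. Then for every $a\in E_V$ and $\eta>0$,

$$\limsup_{n\to\infty}P\{1-(a^T\hat a_n)^2<\eta\}>0 .$$

*Proof.* We may take $V=I$. Write $f_n(c)=S(F_n^c)^2$.

*Case (a).* Let $\Psi_n$ be the empirical counterpart of $\Psi$. The functions $x\mapsto\rho(b^Tx)$ form a bounded VC class, which is therefore Donsker [10, Chapter 19]. Thus $\sqrt n(\Psi_n-\Psi)$ converges weakly, in the supremum norm, to a centered Gaussian process $\mathbb G$. This process has continuous paths and the covariance of the variables $\rho(b^TX)$.

For unit $c$, the derivative of $s\mapsto\Psi(c/(ks))$ is negative and jointly continuous in $(s,c)$. The empirical and population roots $\hat s,s$ satisfy

$$\Psi\big(c/(k\hat s)\big)-\Psi\big(c/(ks)\big)=-(\Psi_n-\Psi)\big(c/(k\hat s)\big).$$

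Lemma 2.1(1), the mean value theorem and asymptotic equicontinuity now give, uniformly on the sphere,

$$\sqrt n(f_n-f)\Rightarrow Z,\qquad Z(c)=\sum_{j\in\{k,l\}}w_j(c)\,\mathbb G(b_j(c)),\qquad b_j(c)=\frac{c}{jS_j(F^c)} .$$

Here the $w_j$ are positive, even and continuous, and the sum has one term if $k=l$.

We claim that the support of $Z$ is the whole space of even continuous functions on the sphere. The support of a centered Gaussian law on a separable Banach space is a closed linear subspace [2, Section 3.6]. If the claim fails, there is thus a nonzero even signed measure $\nu$ with $\int Z\,d\nu=0$ almost surely.

Let $\tilde\nu$ be the sum over $j$ of the images of $w_j\nu$ under $b_j$. These images lie on the disjoint surfaces $\{\Psi=c_j\}$, and each $b_j$ is injective. So $\tilde\nu$ is nonzero, even, and supported away from $0$.

The variable $\int\rho(b^TX)\,d\tilde\nu(b)$ has variance zero, and $F$ has full support. Hence the continuous function $x\mapsto\int\rho(b^Tx)\,d\tilde\nu(b)$ is constant. It vanishes at $0$. Taking $x=u/\sqrt s$ gives

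$$\int\min\big((b^Tu)^2,s\big)\,d\tilde\nu(b)=0\qquad(u\in R^p,\ s>0).\tag{5.1}$$

The right derivative in $s$ gives $\tilde\nu\{(b^Tu)^2>s\}=0$. By evenness, every one-dimensional projection of $\tilde\nu$ is concentrated at $0$. Its Fourier transform is then constant, so $\tilde\nu$ is concentrated at $0$. This contradiction proves the claim.

Consequently, with probability bounded away from zero for large $n$, the process $\sqrt n(f_n-f)$ is within $\eta/3$ of the function $c\mapsto\pm(a^Tc)^2$. On this event, the inequalities

$$\pm\big(f_n(\hat a_n)-f_n(a)\big)\ge0,\qquad\pm\big(f(a)-f(\hat a_n)\big)\ge0$$

give $1-(a^T\hat a_n)^2\le2\eta/3$.

*Case (b).* Fix $h>0$ and transform the sample by the matrix $A_{h/\sqrt n}$ of Lemma 2.2. The transformed sample has squared scale $f_n(A_{h/\sqrt n}c)$ in direction $c$. By (2.1), its first direction $\hat c_n$ satisfies, for large $n$,

$$\mu_I\,h\,\big(1-(a^T\hat c_n)^2\big)\le2\sqrt n\,\sup_{|b|\le2}|f_n(b)-f(b)| .$$

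The right side is $O_P(1)$ and does not involve $h$. For a large fixed $h$, the event in the lemma therefore has probability at least $1/2$ under the transformed law, for all large $n$.

The densities of $\big(aa^T+e^t(I-aa^T)\big)X$ are positive and $C^1$ in $t$, with finite constant Fisher information. Such a family is differentiable in quadratic mean, so its sample laws at $t=O(n^{-1/2})$ are contiguous to those at $t=0$ [10, Lemma 7.6, Theorem 7.2 and Example 6.5]. Hence the probability of the event under the original law does not tend to zero. ∎

**THEOREM 5.2.** Assume that $(S,F)$ is regular. Then $\hat\Sigma_n$ is consistent at every $F_V$ if and only if $S(F^b)^2$ is a quadratic form.

*Proof.* Sufficiency is contained in Theorem 5.1. Conversely, let $\hat\Sigma_n\to L(V)$ in probability under $F_V$, and let $a\in E_V$ and $\eta>0$. By Lemmas 2.1(1) and 5.2, there is a sample for which all three of the following hold:

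$$\sup_{|c|=1}|S(F_n^c)^2-f_V(c)|<\eta,\qquad\|\hat\Sigma_n-L(V)\|<\eta,\qquad1-(a^T\hat a_n)^2<\eta .$$

Let $\eta\to0$. Lemma 2.1(2) gives a PP-basis of $f_V$ that begins with $a$ and has version $L(V)$. Apply Lemma 5.1. ∎

We can now state the converse to the consistency theorem of [8].

**COROLLARY 5.1.** Assume that $X$ and $-X$ have the same law, and fix either procedure. The following are equivalent.

(1) $F$ is elliptic.

(2) For every index, $\hat\Sigma_n$ is consistent at every $F_V$.

(3) For every index $(S_k+S_l)/2$, $\hat\Sigma_n$ is consistent at every $F_V$.

*Proof.* An elliptic law has a quadratic profile for every index [8, Section 3]. So (1) implies (2), and (2) implies (3).

Assume (3). By Theorem 5.2, each $Q_k(b)=S_k(F^b)^2$ is a quadratic form, and so is $(\sqrt{Q_k}+\sqrt{Q_l})^2$. Hence $Q_kQ_l$ is the square of a quadratic form. A positive definite form in at least two variables is irreducible over the reals, so $Q_k$ and $Q_l$ are proportional.

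After a linear change of $X$, all the $Q_k$ are multiples of $|b|^2$. The level sets $\{\Psi=c_k\}=\{Q_k=k^{-2}\}$ are then spheres, and they cover $R^p\setminus\{0\}$. So $\Psi$ is rotation invariant. Differentiating as in (5.1) shows that the law of $|a^TX|$ is the same for all unit $a$. By symmetry and the Cramér–Wold theorem, $X$ is spherical. ∎

## 6. Some Comments

(1) For one fixed Huber index, the quadratic class is strictly larger than the elliptic class. Add to the standard normal density a small multiple of

$$\operatorname{Re}(x_1+ix_2)^4\,1\{|x|<k\}.$$

This function is orthogonal to all polynomials of degree at most two, so $\Psi(a/k)$ is unchanged for unit $a$. The new law has $S_k(F^b)^2=|b|^2$ but is not spherical, and hence is not elliptic. All the properties in Theorem 5.1 hold on its affine family.

(2) The null set of Theorem 3.1 can contain very natural models. Let $X=(Y_1,\tau Y_2)$, where $0<\tau<1$ and the $Y_i$ are independent standard symmetric $\alpha$-stable variables, $0<\alpha<2$. For every index,

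$$f(a)=\text{const}\cdot\big(|a_1|^\alpha+|\tau a_2|^\alpha\big)^{2/\alpha}.$$

The maximizing directions are $(1,\pm\tau^{\alpha/(2-\alpha)})$, and they are not orthogonal. So the maximizing procedure has two distinct versions, exchanged by a reflection that preserves $F$. Whatever the index, the sample versions cannot all converge to one matrix. As $\alpha\to2$, these laws approach a normal law.

(3) Li and Chen also propose the average of the two procedures. Its versions are all the averages of a maximizing and a minimizing version, so it is single-valued only when both procedures are. By Theorem 5.1, it too is weakly continuous throughout an affine family exactly when the profile is quadratic. We have not proved the analogue of Theorem 5.2 for the average.

(4) Theorem 4.1(2) bounds the size of the discontinuity only for the minimizing procedure, and we do not claim that the bound is sharp. The proof of Theorem 4.2 gives no numerical bound.
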